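# A Sharp Worst-Case Regularization Exponent for Pointwise Consistency of Censored Kernel Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** A survival prediction concerns one subject, so it should be accurate at that subject's covariate value. We study how much regularization censored kernel quantile regression needs for this purpose. Suppose that the kernel is continuous on a compact covariate support, the quantile functions have bounded kernel norms, and the chance of remaining uncensored is bounded below. Suppose also that, near the quantiles, the conditional density is bounded above and below and is Hölder of order $\gamma\in[0,1]$. If the censoring weights have error $O(n^{-1/3})$, the estimator is strongly consistent at every point of the support once the penalty $\lambda=o(n)$ is at least of order $n^{1/(2+\gamma)}$, with an extra factor $(\log n)^{2/3}$ when $\gamma=1$. The convergence is uniform in $\lambda$ and over compact sets of quantile levels in $(0,1)$. Conversely, if $\liminf\lambda_n/n^{1/(2+\gamma)}=0$, there is an uncensored model, with the radial kernel on a Hilbert space, in which the estimate at a support point is almost surely unbounded. Over the class of continuous kernels, the threshold is thus exact for $\gamma<1$, and it is $n^{1/3}$ up to a logarithmic factor for Lipschitz densities.

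**Key words and phrases:** Censored kernel quantile regression; Conditional survival function; Pointwise consistency; Regularization parameter.

## 1 Introduction

The conditional survival function (CSF), $S(t|\mathbf x)=P(T>t|\mathbf X=\mathbf x)$, describes the prognosis of a subject with covariate $\mathbf x$. The product-limit estimator (Kaplan and Meier (1958)) makes no use of the covariate, and the proportional hazards model (Cox (1972)) restricts the way it acts. A more flexible approach is to estimate the conditional quantiles $f_\tau(\mathbf x)$ and invert them in $\tau$.

Shin, Zhang and Wu (2017) take this approach with the censored kernel quantile regression (CKQR). It minimizes a weighted sum of $n$ check losses plus $\lambda/2$ times a squared norm in a reproducing kernel Hilbert space (RKHS). They compute the solution over the whole $(\lambda\times\tau)$-plane and select $\lambda$ from the data. Their Theorem 2 asserts that the quantile risk *conditional on* $\mathbf X=\mathbf x$ converges almost surely to its minimum, uniformly in $\tau$. The statement gives no rate and no condition on $\lambda$. We ask which part of the solution surface has this property.

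Most of the theory of kernel quantile regression concerns errors averaged over $\mathbf X$. In our scaling, Christmann and Steinwart (2007), Hable and Christmann (2014) and Köhler (2023) prove risk or $L_1$ consistency when $\sqrt n\ll\lambda\ll n$. Rates for the averaged risk are given by Li, Liu and Zhu (2007) and Steinwart and Christmann (2011), and under censoring by Goldberg and Kosorok (2017). Kalogridis (2026) treats general convex losses. For a general kernel, the only route we know from such results to a single point passes through the RKHS norm. The general bound on the stochastic error in that norm is of order $\sqrt n/\lambda$, so this route ends at $\lambda\asymp\sqrt n$.

Finer local results exist for quantile smoothing splines (Portnoy (1997)) and for a smoothed check loss in functional regression (Sang, Shang and Du (2022)). For the squared loss, where the estimator is linear, pointwise and uniform bounds are well developed (Yang, Bhattacharya and Pati (2017); Fischer and Steinwart (2020); Vakili et al. (2021)).

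We show that, for the check loss, the answer depends on the smoothness of the conditional density in the *time* variable. Our setting has a continuous kernel on a compact support, quantile functions of bounded norm, and a chance of remaining uncensored that is bounded below. The density is bounded above and below and $\gamma$-Hölder near the quantiles.

- With sufficiently accurate weights, the solution surface is consistent at each point, uniformly over interior levels $\tau$ and over $\lambda=o(n)$ down to order $n^{1/(2+\gamma)}$. A logarithmic factor is needed in our proof when $\gamma=1$. For every $\gamma>0$, this lowers the bound $\sqrt n$ by a power of $n$.
- No sequence with $\liminf\lambda_n/n^{1/(2+\gamma)}=0$ works for all such models.

The upper bound rests on an auxiliary sequence of fits, in which an observation is set aside once the sign of its residual is certain. This device comes from the algorithms of Floyd and Rivest (1975) and Portnoy and Koenker (1997). We arrange it so that the remaining observations form an exact Bernoulli sample and each update is conditionally centered. We also use the perceptron covering argument of Zhang (2002). The lower bound exploits an incidental-parameter bias (Neyman and Scott (1948)), of the kind that limits panel and distributed quantile regression (Kato, Galvao and Montes-Rojas (2012); Volgushev, Chao and Cheng (2019)).

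Section 2 recalls the CKQR. Section 3 gives a finite-sample bound, the consistency theorem, and its consequence for the CSF. Section 4 gives the converse. Section 5 treats tuning and models without a density, and Section 6 lists what remains open. All proofs are in the *supplementary materials* at the end.

## 2 Censored Kernel Quantile Regression

We observe independent copies $(Y_i,\delta_i,\mathbf x_i)$, $i=1,\dots,n$, of $(Y,\delta,\mathbf X)$, where $Y=\min(T,C)$, $\delta=1\{T\le C\}$, and $C$ is the censoring time. Throughout, $T$ is the survival time, or a monotone transformation of it, truncated at the end of follow-up $\kappa$. A subject followed until $\kappa$ therefore has $\delta=1$. The truncation leaves quantiles below $\kappa$ unchanged, and inverse weighting is biased without it when survival beyond $\kappa$ is possible.

Write $F=1-S$, $G(t|\mathbf x)=P(C\ge t|\mathbf X=\mathbf x)$ and $w_i=\delta_i/G(Y_i|\mathbf x_i)$. Let $\hat w_i\ge0$ be estimated weights, usually $\delta_i/\hat G_n(Y_i|\mathbf x_i)$. They may depend on the whole sample. Their error is
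$$
\epsilon_n=\Big\{n^{-1}\sum_{i=1}^n(\hat w_i-w_i)^2\Big\}^{1/2}.
$$

Let $K$ be a kernel with $K(\mathbf x,\mathbf x)\le1$ and RKHS $\mathcal H_K$, and put $K_{\mathbf x}=K(\cdot,\mathbf x)$. An element $f=(b,g)$ of $\mathcal F=\mathbb R\oplus\mathcal H_K$ is evaluated as $f(\mathbf x)=b+g(\mathbf x)$. With $\rho_\tau(u)=u(\tau-1\{u<0\})$, the CKQR solution $\hat f(\cdot;\tau,\lambda)=\hat b+\hat g$ minimizes
$$
\sum_{i=1}^n\hat w_i\,\rho_\tau\{Y_i-f(\mathbf x_i)\}+\frac\lambda2\|g\|_{\mathcal H_K}^2 \tag{1}
$$
over $\mathcal F$. The intercept need not be unique, and our results apply to every minimizer.

The quantity in Theorem 2 of Shin, Zhang and Wu (2017) is the conditional excess risk
$$
\mathcal E_{\mathbf x}(f;\tau)=E\big[\rho_\tau\{T-f(\mathbf x)\}-\rho_\tau\{T-f_\tau(\mathbf x)\}\,\big|\,\mathbf X=\mathbf x\big]=\int_{f_\tau(\mathbf x)}^{f(\mathbf x)}\{F(t|\mathbf x)-\tau\}\,dt. \tag{2}
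$$

The kernel and the design enter our bounds through
$$
\|f\|_\lambda^2=\sum_{i=1}^nf(\mathbf x_i)^2+\lambda\|g\|^2_{\mathcal H_K},\qquad 
\sigma_\lambda(\mathbf x)=\sup_{\|f\|_\lambda\le1}|f(\mathbf x)|,\qquad 
\ell_\lambda=\max_i\sigma_\lambda(\mathbf x_i)^2 .
$$
Thus $\ell_\lambda$ is the largest leverage of kernel ridge regression with an intercept. Both $\sigma_\lambda$ and $\ell_\lambda$ are nonincreasing in $\lambda$, and
$$
n^{-1}\le\sigma_\lambda(\mathbf x)^2\le n^{-1}+4/\lambda. \tag{3}
$$
The lower bound follows by taking $f$ constant. The upper bound follows by comparing $f(\mathbf x)$ with the mean of the $f(\mathbf x_i)$.

## 3 Survival Function Estimation

Fix $0<\tau_1<\tau_0<1$ and $\gamma\in[0,1]$, and put $\nu=(1+\gamma)/2$.

### 3.1 A Pointwise Bound for the CKQR Solutions

Our first result is conditional on the covariates, which can be arbitrary.

**Theorem 1.** *Assume that, for some positive constants $B,\eta,c_1,c_2,g_0$,*

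*(A1) $f_\tau=b_\tau+g_\tau$ with $\|g_\tau\|_{\mathcal H_K}\le B$ for all $\tau\in[\tau_1,\tau_0]$;*

*(A2) for all $\mathbf x$ and $\tau\in[\tau_1,\tau_0]$, $F(\cdot|\mathbf x)$ has a density $p(\cdot|\mathbf x)$ on $[f_\tau(\mathbf x)-\eta,f_\tau(\mathbf x)+\eta]$, and on this interval $c_1\le p\le c_2$ and $|p(t|\mathbf x)-p(t'|\mathbf x)|\le c_2|t-t'|^\gamma$;*

*(A3) $T\perp C|\mathbf X$, and $G(\kappa|\mathbf x)\ge g_0$ for all $\mathbf x$.*

*Then there are $c_0,M>0$, depending only on these constants and on $\tau_1,\tau_0$, with the following property. Fix $n\ge3$, the design, a point $\mathbf x$, and numbers $\lambda>0$, $r\ge0$, $L\ge\log n$. Put*
$$
R=\sqrt\lambda+\sqrt L+\sqrt n\,\big(\ell_\lambda^{\nu}+\ell_\lambda L+r\big),
$$
*and suppose that $\sqrt{\ell_\lambda}\,R\le c_0$. Outside an event of probability at most $Mn^3e^{-L}$, if $\epsilon_n\le r$ then*
$$
\sup_{\lambda'\in[\lambda,2\lambda]}\ \sup_{\tau\in[\tau_1,\tau_0]}|\hat f(\mathbf x;\tau,\lambda')-f_\tau(\mathbf x)|\le M\sigma_\lambda(\mathbf x)R, \tag{4}
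$$
*and the excess risks (2) of these solutions are at most $M\sigma_\lambda(\mathbf x)^2R^2$.*

Conditions (A1) and (A3) are uniform versions of the norm and follow-up conditions of Shin, Zhang and Wu (2017). Condition (A2) is a quantitative form of identifiability. For $\gamma=0$ it asks only that the density be bounded above and below.

The terms $\sqrt\lambda$ and $\sqrt L$ in $R$ are the bias and the noise, and they also appear for kernel ridge regression. The term $\sqrt n\,r$ comes from the estimated weights. The remaining two terms come from the nonlinearity of the estimator. When $\ell_\lambda$ and $\sigma_\lambda(\mathbf x)^2$ are of order $1/\lambda$, the first of them contributes $(n/\lambda^{2+\gamma})^{1/2}$ to (4).

### 3.2 Asymptotic Property

Define
$$
\lambda_n^*=\begin{cases}n^{1/(2+\gamma)}&\text{if }0\le\gamma<1,\\ n^{1/3}(\log n)^{2/3}&\text{if }\gamma=1.\end{cases}
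$$

**Theorem 2.** *Assume (A1)–(A3) and that*

*(A4) $\epsilon_n=O(r_n)$ almost surely, for a deterministic sequence $r_n$;*

*(A5) the support $\mathcal X$ of $\mathbf X$ is a compact metric space, and $K$ is continuous on $\mathcal X\times\mathcal X$.*

*Let $\Lambda_n=[\underline\lambda_n,\bar\lambda_n]$ be deterministic intervals such that, for some $c>0$,*
$$
\underline\lambda_n\ge c\,(\lambda_n^*+nr_n^2),\qquad\bar\lambda_n=o(n). \tag{5}
$$
*Then, for every $\mathbf x\in\mathcal X$, almost surely,*
$$
\sup_{\lambda\in\Lambda_n}\ \sup_{\tau\in[\tau_1,\tau_0]}\Big[|\hat f(\mathbf x;\tau,\lambda)-f_\tau(\mathbf x)|+\mathcal E_{\mathbf x}\{\hat f(\cdot;\tau,\lambda);\tau\}\Big]\to0. \tag{6}
$$
*If $\mathcal X\subset\mathbb R^d$ and $K$ is Hölder continuous, the convergence is also uniform in $\mathbf x\in\mathcal X$.*

There is no condition on the eigenvalues of $K$, and $\mathbf X$ need not have a density. Weights with $r_n=O(n^{-1/3})$ add no restriction in (5). If $\hat G_n$ is only known to be strongly uniformly consistent, (A4) still holds for some $r_n\to0$, by Egorov's theorem and the Borel–Cantelli lemma. Intervals satisfying (5) then exist.

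### 3.3 The Survival Function Estimator

For a choice of solutions that is measurable in $\tau$, let
$$
\hat S_\lambda(t|\mathbf x)=1-\int_0^{\tau_0}1\{\hat f(\mathbf x;\tau,\lambda)\le t\}\,d\tau .
$$
When the $\tau$-path is continuous and increasing, this is the piecewise linear estimator of Shin, Zhang and Wu (2017). When quantiles cross, it is the rearrangement of Chernozhukov, Fernández-Val and Galichon (2010).

**Corollary 1.** *Suppose that the conditions of Theorem 2 hold for each $\tau_1\in(0,\tau_0)$, with the same $\gamma$ and with constants that may depend on $\tau_1$. Then, for every $\mathbf x\in\mathcal X$,*
$$
\sup_{\lambda\in\Lambda_n}\sup_{t}\big|\hat S_\lambda(t|\mathbf x)-\max\{S(t|\mathbf x),1-\tau_0\}\big|\to0\quad\text{almost surely.}
$$

## 4 Sharpness of the Threshold

The exponent in Theorem 2 cannot be lowered, even when the covariate has no effect and nothing is censored. Let $U$ be uniform on $[-1/2,1/2]$ and independent of $\mathbf X$, and let
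$$
T=\psi(U),\qquad\psi(t)=1+t+|t|^{1+\gamma}/4,\qquad C=\kappa=2,\qquad\hat w_i=w_i=1. \tag{7}
$$
On $[-1/2,1/2]$, the derivative $\psi'$ takes values in $[1/2,3/2]$ and is $\gamma$-Hölder. Hence (A1)–(A4) hold for every $[\tau_1,\tau_0]\subset(0,1)$, with $g_\tau=0$ and $r_n=0$. For $\gamma=1$, the density is analytic on its support.

**Theorem 3.** *Let $\gamma\in[0,1]$, and let $\lambda_n>0$ be a deterministic sequence with $\liminf\lambda_n/n^{1/(2+\gamma)}=0$. Let $K(\mathbf x,\mathbf x')=\exp(-\|\mathbf x-\mathbf x'\|^2/2)$ on an infinite-dimensional separable Hilbert space. There are a distribution of $\mathbf X$ with compact support $\mathcal X$, a point $\mathbf x_0\in\mathcal X$, and a sequence $n_j\to\infty$ such that, under (7) and along $n=n_j$,*
$$
|\hat f(\mathbf x_0;1/2,\lambda_n)|\to\infty\quad\text{and}\quad\mathcal E_{\mathbf x_0}\{\hat f(\cdot;1/2,\lambda_n);1/2\}\to\infty\quad\text{almost surely.}
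$$

The support we construct is homeomorphic to $\{0,1,1/2,1/3,\dots\}$. Transporting $K$ to that set gives the same failure with a scalar covariate and a continuous kernel. Theorem 2 of Shin, Zhang and Wu (2017) therefore needs a condition on $\lambda$, and the condition $1\ll\lambda\ll n$ is not enough. Combining our Theorems 2 and 3 gives the following.

**Corollary 2.** *Let the weights be known, let $1/2\in[\tau_1,\tau_0]$, and let $\Lambda_n=\{\lambda_n\}$ with $\lambda_n=o(n)$. For $0\le\gamma<1$, (6) holds at every support point, for all kernels and models satisfying (A1)–(A3) and (A5), if and only if*
$$
\liminf_{n\to\infty}\lambda_n/n^{1/(2+\gamma)}>0 .
$$
*For $\gamma=1$ this condition is necessary, and $\liminf\lambda_n/\{n^{1/3}(\log n)^{2/3}\}>0$ is sufficient.*

The mechanism behind Theorem 3 is as follows. A fit with penalty $\lambda$ can follow the sample medians of clusters of size $m\gg\lambda$. Under (7), each median has a bias of order $m^{-\nu}$, and averaging over the $N\asymp n/m$ clusters does not remove it. Clusters of two different sizes have different biases. The fit reads the difference as a covariate effect and extrapolates it by a factor $\sqrt N$. The resulting error has order $(n/m^{2+\gamma})^{1/2}$.

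## 5 Additional Issues

### 5.1 Tuning $\lambda$

Because (6) is uniform over $\Lambda_n$, it covers any data-driven choice within $\Lambda_n$. This includes the cross-validated likelihood of Shin, Zhang and Wu (2017), restricted to that range. The selected value may depend on $\tau$.

For a particular kernel and design, values below $\lambda_n^*$ can be safe. The quantities $\sigma_\lambda(\mathbf x)$ and $\ell_\lambda$ in Theorem 1 are computable from the kernel and the covariates, and they can be far smaller than the upper bound in (3).

### 5.2 Models without a Density and $\tau$ close to 0

Shin, Zhang and Wu (2017) assume identifiability in place of (A2), and they allow all $\tau\in[0,\tau_0]$. For completeness, we cover this case by the usual norm argument, at the price of a larger penalty. For $T\ge0$, we define (2) at $\tau=0$ by taking $f_0=0$, which has zero risk.

**Proposition 1.** *Assume (A3)–(A5) and $T\ge0$. Assume that (A1) holds with one $B$ for all $\tau\in(0,\tau_0]$, and that the conditional quantiles at these levels are unique. If $\underline\lambda_n\ge c(\sqrt{n\log\log n}+nr_n)$ for some $c>0$ and $\bar\lambda_n=o(n)$, then*
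$$
\sup_{\mathbf x\in\mathcal X}\ \sup_{\lambda\in\Lambda_n}\ \sup_{\tau\in[0,\tau_0]}\mathcal E_{\mathbf x}\{\hat f(\cdot;\tau,\lambda);\tau\}\to0\quad\text{almost surely.}
$$

Theorem 3 with $\gamma=0$ shows that $\sqrt{n\log\log n}$ cannot be replaced here by a sequence that is $o(\sqrt n)$. Some regularity of the conditional distribution is therefore necessary to go below $\sqrt n$.

## 6 Discussion

Under (A1)–(A5) with accurate weights, the worst-case regularization exponent for pointwise consistency of the CKQR is $1/(2+\gamma)$. It falls from $1/2$ to $1/3$ as the density becomes smoother. Further smoothness does not help, since the example for $\gamma=1$ is analytic.

Three questions remain. For $\gamma=1$, a factor $(\log n)^{2/3}$ separates our necessary and sufficient conditions. We have not shown that the term $nr_n^2$ in (5) is needed. Finally, the lower bound is a worst case over kernels and designs, and it does not give the threshold for the radial kernel in a fixed finite dimension.

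## Supplementary Materials

### S1 Proof of Theorem 1

We use two standard inequalities.

**(I1)** (Tropp (2012), Theorem 1.4.) If $Z_i$ are independent centered symmetric $d\times d$ matrices with $\|Z_i\|\le a$ and $\|\sum EZ_i^2\|\le a$, then $P(\|\sum Z_i\|>1/2)\le2d\exp\{-3/(28a)\}$.

**(I2)** (Boucheron, Lugosi and Massart (2013), Theorem 6.10.) Let $\xi$ have independent coordinates, each in an interval of length $a$. If $\Phi$ is convex and $a'$-Lipschitz for the Euclidean norm $|\cdot|$, then $P\{\Phi(\xi)>E\Phi(\xi)+aa'\sqrt{2L}\}\le e^{-L}$.

Until Step 5, $\tau$ and $\lambda$ are fixed and we drop the subscript $\lambda$. Write $q=f_\tau$ and $F_i=F(\cdot|\mathbf x_i)$, and put $v_i=v(\mathbf x_i)$ for $v\in\mathcal F$. Let $J(v,v')$ be the inner product of the $\mathcal H_K$ components. In the Hilbert space $(\mathcal F,\|\cdot\|)$, let $\phi_i$ represent evaluation at $\mathbf x_i$. Then $\|\phi_i\|^2\le\ell$ and $\sum\phi_i\otimes\phi_i\preceq I$. The dual norm is written $\|\cdot\|_*$.

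We may take $T_i=F_i^{-1}(U_i)$, with $U_i$ uniform on $(0,1)$ and independent of $C_i$. By (A3),
$$
E(w_i|U_i)=1,\qquad P(\delta_i=1|U_i)\ge g_0,\qquad\delta_i\le w_i\le1/g_0 .
$$

Put $\zeta=\min(\tau_1,1-\tau_0)/2$, $\theta=\min(1/4,c_1\eta/2)$ and $h_k=\theta^k$. Let $m$ be the largest integer with $h_m\ge A\ell L$, where $A\ge10$ is a large constant. The letters $c$ and $M$ denote constants that may change from line to line. The constants $M_1,M_2,c_3$ below do not depend on $A$. We choose $A$ after them, and $c_0$ last. Since $\ell L\le c_0^2$, $\ell\lambda\le c_0^2$ and $\ell\ge1/n$, we have $2\le m\le\log n$. Also,
$$
\sum_{j=k}^m\sqrt{h_j\ell L}\le2\sqrt{h_k\ell L}\le\frac{2h_k}{\sqrt A},\qquad\sum_{k=1}^m\sqrt{\frac{\ell L}{h_k}}\le\frac2{\sqrt A},\qquad\sqrt n\,h_m\le MR. \tag{8}
$$

**Step 1. The auxiliary fits.** We construct fits $u_0,\dots,u_m\in\mathcal F$ and sets $S_0\supset\dots\supset S_m$. Each $i\in S_k$ has a window $I_{ki}=(a_{ki},a_{ki}+h_k]$ containing $U_i$. The relative position of the fit in this window is
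$$
\pi_{ki}=\{F_i(u_k(\mathbf x_i))-a_{ki}\}/h_k .
$$
With $u_{-1}=q$ and $p_{ki}=p(u_{k-1}(\mathbf x_i)|\mathbf x_i)$, define
$$
H_k(v,v')=h_k^{-1}\sum_{i\in S_k}p_{ki}v_iv_i'+\lambda J(v,v').
$$

Start with $S_0=\{1,\dots,n\}$, $a_{0i}=0$ and $u_0=q+d_0$, where $H_0(d_0,\cdot)=-\lambda J(q,\cdot)$. By (A1) and (A2), $\|d_0\|\le M\sqrt\lambda$.

At stage $k\ge1$, contract each window about the current fit:
$$
a_{ki}=F_i(u_{k-1}(\mathbf x_i))-h_k\pi_{k-1,i}\quad(i\in S_{k-1}),\qquad S_k=\{i\in S_{k-1}:U_i\in I_{ki}\}.
$$
An index $i\in S_{k-1}\setminus S_k$ *leaves* at stage $k$, either below or above its new window. Give it the score $s_i=w_i(\tau-1\{U_i\le a_{ki}\})$, and put $\xi_i=s_i-(\tau-\pi_{k-1,i})$. Consider the condition
$$
\Big|h_k^{-1}\sum_{i\in S_k}v_i^2-\sum_{i=1}^nv_i^2\Big|\le\tfrac12\|v\|^2\quad\text{for all }v\in\mathcal F. \tag{9}
$$
It is trivial for $k=0$. It implies $H_k(v,v)\ge c\|v\|^2$ and $\sum_{S_k}v_i^2\le\frac32h_k\|v\|^2$. Taking $v$ constant gives $|S_k|\le\frac32nh_k$.

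If (9) holds, let $d_k$ solve
$$
H_k(d_k,v)=\sum_{i\in S_{k-1}\setminus S_k}\xi_iv_i\quad\text{for all }v\in\mathcal F. \tag{10}
$$
Set $u_k=u_{k-1}+d_k$ if (9) holds and $\max_i|d_k(\mathbf x_i)|\le M_1\sqrt{h_k\ell L}$. Otherwise set $u_k=u_{k-1}$.

For $i\in S_k$, the construction gives
$$
\pi_{ki}-\pi_{k-1,i}=\{F_i(u_k(\mathbf x_i))-F_i(u_{k-1}(\mathbf x_i))\}/h_k. \tag{11}
$$
Take $A$ so large that $2c_2M_1/\sqrt A\le\zeta/2$, and then take $c_0$ small. By induction and (8), at every outcome,
$$
|u_k(\mathbf x_i)-q(\mathbf x_i)|\le M\sqrt{\ell\lambda}+2M_1\sqrt{\ell L}\le\eta/2,\qquad|\pi_{ki}-\tau|\le M\sqrt{\ell\lambda}+\zeta/2\le\zeta .
$$
Thus $\pi_{ki}\in[\zeta,1-\zeta]$, the windows are nested, and the construction is well defined.

For $i\in S_{k-1}$, the point $F_i(u_{k-1}(\mathbf x_i))$ is at distance at least $\zeta h_k$ from both ends of $I_{ki}$. By (8), the updates from stage $k$ onward move it by at most $\zeta h_k/2$ in total. Hence $F_i(u_m(\mathbf x_i))$ is interior to $I_{ki}$. The residuals $e_i=T_i-u_m(\mathbf x_i)$ therefore satisfy
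$$
e_i\le0\ \text{ if $i$ leaves below},\qquad e_i\ge0\ \text{ if $i$ leaves above},\qquad|e_i|\le h_k/c_1\ \text{ if }i\in S_k,\ k\ge1. \tag{12}
$$
The last bound uses (A2) and $h_k/c_1\le\eta/2$.

**Step 2. The updates are centered.** Let $\mathcal G_k$ be generated by $S_1,\dots,S_k$ and the pairs $(U_i,\delta_i)$, $i\notin S_k$. The windows of stage $k$ are $\mathcal G_{k-1}$-measurable. By induction, given $\mathcal G_k$, the pairs $(U_i,\delta_i)$, $i\in S_k$, are independent, $U_i$ is uniform on $I_{ki}$, and the law of $\delta_i$ given $U_i$ is unchanged. This has two consequences.

First, each index of $S_{k-1}$ stays with probability exactly $\theta$. So $S_k$ contains each of $1,\dots,n$ independently with probability $h_k$. Apply (I1) on the span of the $\phi_i$, with $Z_i=(h_k^{-1}1\{i\in S_k\}-1)\phi_i\otimes\phi_i$ and $a=\ell/h_k$. It shows that (9) fails with probability at most $2ne^{-L}$.

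Second, a fraction $\pi_{k-1,i}$ of $I_{k-1,i}\setminus I_{ki}$ lies below $I_{ki}$. Therefore, *given $\mathcal G_{k-1}$ and $S_k$*, the $\xi_i$ in (10) are independent, bounded and centered, while $H_k$ is fixed.

Work under this conditioning, with (9) holding at stages $k-1$ and $k$. Taking $v=d_k$ in (10) shows that the linear map $\xi\mapsto d_k$ satisfies $\|d_k\|\le M\sqrt{h_k}\,|\xi|$. So $d_k(\mathbf y)$ is a linear form in $\xi$ whose coefficient vector has norm at most $M\sqrt{h_k}\,\sigma(\mathbf y)$. By (I2), for a suitable $M_1$ and except with probability $2(n+1)e^{-L}$,
$$
|d_k(\mathbf y)|\le M_1\sigma(\mathbf y)\sqrt{h_kL}\quad\text{for }\mathbf y\in\{\mathbf x,\mathbf x_1,\dots,\mathbf x_n\}. \tag{13}
$$

Next put $\beta=2+2\gamma$ and $\Phi_k(\xi)=\{h_k^{-1}\sum_{S_k}|d_k(\mathbf x_i)|^\beta\}^{1/\beta}$, which is a seminorm in $\xi$. Since $E|d_k(\mathbf x_i)|^\beta\le M(h_k\ell)^{\beta/2}$, its mean is at most $Mn^{1/\beta}\sqrt{h_k\ell}$. Since $\Phi_k^\beta\le\frac32\ell^{\gamma}\|d_k\|^\beta$, its Lipschitz constant is at most $M\ell^{-1/\beta}\sqrt{h_k\ell}$. By (I2) and $\ell L\le1$, except with probability $e^{-L}$,
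$$
\Phi_k^{1+\gamma}\le Mh_k^\nu(\sqrt n\,\ell^\nu+\sqrt L)\le Mh_k^\nu R. \tag{14}
$$

On the event that (9), (13) and (14) hold at all stages, every update is accepted, and
$$
|u_m(\mathbf x)-q(\mathbf x)|\le M\sigma(\mathbf x)(\sqrt\lambda+\sqrt L). \tag{15}
$$

**Step 3. The last fit nearly solves the score equation.** We work on the event just described. Define
$$
\Psi_k(v)=\sum_{i\notin S_k}s_iv_i+\sum_{i\in S_k}(\tau-\pi_{ki})v_i-\lambda J(u_k,v),\qquad\Psi_{-1}=0 .
$$
By (10), (11), the definition of $d_0$, and $F_i(q(\mathbf x_i))=\tau$, we have for $0\le k\le m$
$$
\Psi_k(v)-\Psi_{k-1}(v)=-h_k^{-1}\sum_{i\in S_k}\big\{F_i(u_k(\mathbf x_i))-F_i(u_{k-1}(\mathbf x_i))-p_{ki}d_k(\mathbf x_i)\big\}v_i .
$$
By (A2), the term in braces has absolute value at most $c_2\min\{|d_k(\mathbf x_i)|,|d_k(\mathbf x_i)|^{1+\gamma}\}$. Hence $\|\Psi_0\|_*\le c_2\|d_0\|\le M\sqrt\lambda$. For $k\ge1$, the Cauchy–Schwarz inequality and (9) give $\|\Psi_k-\Psi_{k-1}\|_*\le M\Phi_k^{1+\gamma}$. Summing (14) over $k$ yields $\|\Psi_m\|_*\le MR$.

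For $i\in S_m$ set $s_i=w_i(\tau-\pi_{mi})$, and let $\Psi(v)=\sum_{i=1}^ns_iv_i-\lambda J(u_m,v)$. Then
$$
\|\Psi-\Psi_m\|_*=\Big\|\sum_{i\in S_m}(w_i-1)(\tau-\pi_{mi})\phi_i\Big\| .
$$
Given $\mathcal G_m$, the summands are independent and centered. The norm is a convex 1-Lipschitz function of the $w_i$, with mean at most $M\sqrt{\ell|S_m|}\le M\sqrt n\,h_m$. By (I2) and (8), except with probability $e^{-L}$,
$$
\|\Psi\|_*\le MR. \tag{16}
$$

**Step 4. Quadratic growth about the last fit.** Let $Q$ be the objective (1) with the true weights. Since $Y_i=T_i$ whenever $w_i>0$,
$$
Q(u_m+v)-Q(u_m)=\sum_{i=1}^nD_i(v_i)-\Psi(v)+\tfrac\lambda2J(v,v), \tag{17}
$$
where $D_i(t)=w_i\{\rho_\tau(e_i-t)-\rho_\tau(e_i)\}+s_it$.

For $i\in S_m$, the inequality $\rho_\tau(y)\ge(\tau-\pi_{mi})y$ gives $D_i(t)\ge-w_i|e_i|$. By (9) and (12), these indices contribute at least $-Mnh_m^2$ to (17). For an index that has left, (12) gives $D_i(t)=w_i(\pm t-|e_i|)_+$, with sign $+$ if it left above and $-$ if it left below.

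For $2\le k\le m$, let $E_k^\pm$ be the set of indices with $\delta_i=1$ that leave at stage $k$ on the given side. Put $b_k=h_{k-1}/c_1$. By (12),
$$
D_i(t)\ge b_k1\{\pm t\ge2b_k\}\quad\text{for }i\in E_k^\pm. \tag{18}
$$
Fix a sign. Given $\mathcal G_{k-1}$, the indices of $S_{k-1}$ enter $E_k^\pm$ independently, each with probability at least $(1-\theta)\zeta g_0$. Since $S_{k-1}$ is a Bernoulli sample, every fixed $V\subset\{1,\dots,n\}$ satisfies, unconditionally,
$$
E\exp(-|V\cap E_k^\pm|)\le\exp(-cb_k|V|). \tag{19}
$$

Fix a deterministic radius $\omega\le\ell^{-1/2}$. Let $\mathcal N_k$ consist of all sums of at most $\omega^2\ell/b_k^2$ terms of the form $\pm(b_k/\ell)\phi_i$. Then $\log|\mathcal N_k|\le(\omega^2\ell/b_k^2)\log(2n+1)\le2\omega^2\ell L/b_k^2$.

Every $v$ with $\|v\|\le\omega$ has some $v'\in\mathcal N_k$ with $\max_i|v_i-v'_i|\le b_k$. To see this, start from $v'=0$. While some $|v_i-v_i'|>b_k$, add $\operatorname{sign}(v_i-v'_i)(b_k/\ell)\phi_i$ to $v'$. Each addition lowers $\|v-v'\|^2$ by at least $b_k^2/\ell$, so there are at most $\omega^2\ell/b_k^2$ additions.

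Apply (19), Markov's inequality and a union bound to the sets $V=\{i:\pm v'_i\ge3b_k\}$, $v'\in\mathcal N_k$. Except with probability $2me^{-L}$, for all $k$, both signs and all these sets,
$$
|V\cap E_k^\pm|\ge cb_k|V|-L-2\omega^2\ell L/b_k^2 .
$$
If $v'$ approximates $v$, then $\{i:\pm v_i\ge4b_k\}\subset V\subset\{i:\pm v_i\ge2b_k\}$. By (18), for all $\|v\|\le\omega$,
$$
\sum_{i\notin S_m}D_i(v_i)\ge\sum_{k=2}^m\Big[cb_k^2\,\#\{i:|v_i|\ge4b_k\}-2b_kL-\frac{4\omega^2\ell L}{b_k}\Big].
$$
Here $|v_i|\le\sqrt\ell\,\omega\le1$. If $|v_i|\ge4b_m$, the largest $b_k$ not exceeding $|v_i|/4$ is at least $c|v_i|$. Summing the geometric series and using $h_m\ge A\ell L$, we obtain, for some $c_3\in(0,1/2]$,
$$
\sum_{i\notin S_m}D_i(v_i)\ge c_3\sum_{i=1}^nv_i^2-M_2\big(nh_m^2+L+\omega^2/A\big).
$$
Take $A\ge2M_2/c_3$. Then (8), (16) and (17) give
$$
Q(u_m+v)-Q(u_m)\ge\tfrac12c_3\omega^2-MR\omega-MR^2\quad\text{whenever }\|v\|=\omega. \tag{20}
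$$

**Step 5. Estimated weights and uniformity.** Let $\tilde Q$ be the objective with penalty $\lambda$, level $\tau'$ and weights $\tilde w_i\ge0$, where
$$
|\tau'-\tau|\le n^{-1/2},\qquad|\tilde w-w|\le\sqrt n\,r+1/g_0 .
$$
The check loss is 1-Lipschitz, and $\rho_{\tau'}(y)-\rho_\tau(y)=(\tau'-\tau)y$. So the increments of $\tilde Q$ and $Q$ from $u_m$ to $u_m+v$ differ by at most $MR\|v\|$. Hence (20) holds for all such $\tilde Q$ simultaneously.

Take $\omega$ to be a constant multiple of $R$ large enough that the right side of (20) is positive. This choice satisfies $\omega\le\ell^{-1/2}$ when $c_0$ is small. By convexity, every minimizer $\tilde f$ of $\tilde Q$ has $\|\tilde f-u_m\|\le\omega$. Moreover, $|f_{\tau'}(\mathbf x)-q(\mathbf x)|\le n^{-1/2}/c_1\le\sigma(\mathbf x)/c_1$, by (A2), (3) and $n^{-1/2}\le c_0$. With (15), this gives
$$
|\tilde f(\mathbf x)-f_{\tau'}(\mathbf x)|\le M\sigma(\mathbf x)R .
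$$
The exceptional events have total probability at most $Mn^2e^{-L}$.

Finally, cover $[\tau_1,\tau_0]\times[\lambda,2\lambda]$ by a grid of $O(n)$ points, with spacings at most $n^{-1/2}$ and $\lambda n^{-1/2}$. At a grid value $\lambda_j$, the quantities $\sigma$ and $\ell$ are no larger than at $\lambda$, and $R$ is at most $\sqrt2$ times as large. If $\lambda_j\le\lambda'\le\lambda_j(1+n^{-1/2})$, multiply (1) at $\lambda'$ by $\lambda_j/\lambda'$. When $\epsilon_n\le r$, the result is an objective $\tilde Q$ at $\lambda_j$. A union bound over the grid proves (4). The risk bound follows because (2) and (A2) give $\mathcal E_{\mathbf x}(f;\tau)\le\max(c_2,1/\eta)|f(\mathbf x)-f_\tau(\mathbf x)|^2$. ∎

### S2 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Fix $\varepsilon>0$. Cover $\mathcal X$ by finitely many nonempty open sets, on each of which $\|K_{\mathbf x}-K_{\mathbf y}\|_{\mathcal H_K}\le\varepsilon$. Each set has positive probability. Almost surely, each eventually contains at least $c_\varepsilon n$ design points, for some $c_\varepsilon>0$. Comparing $f(\mathbf x)$ with the mean of the $f(\mathbf x_i)$ in a set containing $\mathbf x$ gives $\sigma_\lambda(\mathbf x)^2\le1/(c_\varepsilon n)+\varepsilon^2/\lambda$. Therefore
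$$
\sup_{\lambda\le\bar\lambda_n}\ \sup_{\mathbf x\in\mathcal X}\lambda\,\sigma_\lambda(\mathbf x)^2\to0\quad\text{almost surely.} \tag{21}
$$

Condition on a covariate sequence satisfying (21). Take $L=6\log n$ and $r=jr_n$, for a fixed integer $j$. By (3) and (5), uniformly in $\lambda\in\Lambda_n$,
$$
\frac{R^2}\lambda\le M\Big(1+\frac L\lambda+\frac n{\lambda^{2+\gamma}}+\frac{nL^2}{\lambda^3}+\frac{nr^2}\lambda\Big)=O(1).
$$
By (21), both $\sqrt{\ell_\lambda}R$ and $\sigma_\lambda(\mathbf x)R$ tend to zero uniformly. Apply Theorem 1 on the $O(\log n)$ dyadic intervals covering $\Lambda_n$. The exceptional probabilities are summable in $n$. Almost surely, $\epsilon_n\le jr_n$ eventually for some $j$. The Borel–Cantelli lemma, applied for each $j$, proves (6).

In the Hölder case, $\{K_{\mathbf x}:\mathbf x\in\mathcal X\}$ has an $n^{-2}$-net of size polynomial in $n$. Taking $L$ to be a larger multiple of $\log n$ gives (6) uniformly over the net. Comparing (1) at $(\hat b,\hat g)$ and $(\hat b,0)$ gives $\|\hat g\|_{\mathcal H_K}\le2\sum\hat w_i/\lambda=O(n)$. With (A1), this extends the convergence from the net to $\mathcal X$. ∎

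*Proof of Corollary 1.* We have $\max\{S(t|\mathbf x),1-\tau_0\}=1-\int_0^{\tau_0}1\{f_\tau(\mathbf x)\le t\}\,d\tau$. Let $\Delta_n$ be the left side of (6). For $\tau\in[\tau_1,\tau_0]$, the indicators $1\{\hat f(\mathbf x;\tau,\lambda)\le t\}$ and $1\{f_\tau(\mathbf x)\le t\}$ differ only if $|f_\tau(\mathbf x)-t|\le\Delta_n$. By (A2), these levels have measure at most $2c_2\Delta_n$ once $2\Delta_n\le\eta$. The error is thus at most $\tau_1+2c_2\Delta_n$. Let $n\to\infty$, and then let $\tau_1\to0$ along a sequence. ∎

### S3 Proof of Theorem 3

In this section $\rho(y)=|y|/2$. We first find the bias of a penalized median. Put $\alpha=E|Z/2|^{1+\gamma}/4>0$, where $Z$ is standard normal.

**Lemma 1.** *Let $T_i=\psi(U_i)$, $i\le k$, be independent and distributed as in (7). Let $v(u)$ minimize $\sum_i\rho(T_i-v)+\Gamma(v-u)^2/2$ over $v\in\mathbb R$. If $k\to\infty$, $0<\Gamma=o(k)$ and $u=1+O(k^{-\nu})$ is deterministic, then*
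$$
Ev(u)=1+\{\alpha+o(1)\}k^{-\nu},\qquad\operatorname{Var}v(u)=O(1/k).
$$

*Proof.* The point $v=v(u)$ lies between $u$ and a sample median. So $W=\psi^{-1}(v)$ is defined for large $k$. Since $\nu\ge1/2$, all moments of $\sqrt k\,W$ are bounded, and the variance bound follows.

The optimality condition gives $|\#\{i:U_i\le W\}-k/2|\le1+\Gamma|v-u|=o_P(\sqrt k)$. Hence $\sqrt k\,W$ has the same limit law, $N(0,1/4)$, as the scaled sample median. Therefore $E|W|^{1+\gamma}/4=\{\alpha+o(1)\}k^{-\nu}$, and it remains to prove that $EW=o(k^{-\nu})$.

Let $V(w)$ minimize $\sum_i\rho(U_i-t)+\Gamma(t-w)^2/2$ over $t$. The residuals $T_i-v$ and $U_i-W$ have the same signs. Comparing the two optimality conditions shows that
$$
W=V(w^*),\qquad w^*=u-1-|W|^{1+\gamma}/4,\qquad E(w^*)^2=O(k^{-2\nu}).
$$
By symmetry, $EV(0)=0$. The function $V$ is continuous and piecewise linear. Its slope is 0 where $V(w)$ is a data point, and 1 elsewhere. In the latter case, for some integer $l$, $V(w)$ equals $t_l=w+(k/2-l)/\Gamma$ and exactly $l$ of the $U_i$ are at most $t_l$.

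Fix $a,a'>0$, and let $|w|\le ak^{-\nu}$. Since $V(w)$ lies between $w$ and a sample median, $P\{|V(w)|>a'/\sqrt k\}\le M_a/a'^2$, with $M_a$ depending only on $a$. At most $1+2a'\Gamma/\sqrt k$ integers $l$ have $|t_l|\le a'/\sqrt k$. For each of them, the event above is a binomial point event of probability $O(k^{-1/2})$. So the probability that $V(w)$ is not a data point is at most $M_a/a'^2+o(1)$, uniformly in $w$. As $a'$ is arbitrary, integration in $w$ gives $EV(\pm ak^{-\nu})=o(k^{-\nu})$.

Because $V$ is nondecreasing and 1-Lipschitz,
$$
|EW|\le o(k^{-\nu})+E(|w^*|-ak^{-\nu})_+\le o(k^{-\nu})+Mk^{-\nu}/a ,
$$
where $M$ does not depend on $a$. Letting $a\to\infty$ completes the proof. ∎

**The design.** Take orthonormal vectors $\mathbf e_1,\mathbf e_2,\dots$, leaving infinitely many further orthonormal vectors, which we call *fresh*. Put $\mathbf x_0=\sum_j2^{-j}\mathbf e_j$. We build the law of $\mathbf X$ in finite blocks of atoms. Block 0 is a single fresh vector, with mass $1/2$.

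Suppose that blocks $0,\dots,j-1$ have been chosen. They form a finite set $\mathcal Y$, of total mass $1-\pi<1$. Until the last paragraph of the proof, $j$ is fixed and constants may depend on $j$ and on these blocks. Let $n\to\infty$ along a subsequence on which $\lambda=\lambda_n=o(n^{1/(2+\gamma)})$. Choose $m=m_n$ with
$$
\max(\lambda,\log n)=o(m),\qquad m=o(n^{1/(2+\gamma)}).
$$
Put $N=\lceil\pi n/(3m)\rceil$, $\mu=m^{-\nu}$ and $\varepsilon=N^{-1/2}$. Then $N\mu^2\to\infty$.

Let $\mathbf z=\sum_{k<j}2^{-k}\mathbf e_k$ and $\mathbf z^\pm=\mathbf z\pm\varepsilon\mathbf e_j$. Block $j$ has $N$ atoms of each sign, of the form $\mathbf a=\mathbf z^\pm+2^{-j}\mathbf e_{\mathbf a}$, where every atom has its own fresh vector $\mathbf e_{\mathbf a}$. Each $+$ atom has mass $(\pi-n^{-2})/(3N)$, and each $-$ atom has twice that mass. Mass $n^{-2}$ is left for later blocks.

By Chernoff's bound and a union bound, the following hold with probability tending to one:

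- no observation falls in a later block;
- each atom of $\mathcal Y$ is observed at least $cn$ times;
- the $+$ and $-$ atoms are observed $\{1+o(1)\}m$ and $\{2+o(1)\}m$ times, uniformly.

We condition on such a design.

**The optimality conditions.** Every minimizer of (1) has $\hat g=\sum_{\mathbf a}D_{\mathbf a}K_{\mathbf a}$, summed over the observed atoms, where
$$
\lambda D_{\mathbf a}\in\sum_{i:\mathbf x_i=\mathbf a}\partial\rho\{T_i-\hat f(\mathbf a)\},\qquad\sum_{\mathbf a}D_{\mathbf a}=0. \tag{22}
$$
This expansion defines $\hat g$ on the whole Hilbert space. Put $\chi=\exp(-4^{-j}/2)$ and $u_\pm=\hat b+\chi\hat g(\mathbf z^\pm)$.

For an atom $\mathbf a$ of block $j$, we have $K(\mathbf a,\mathbf y)=\chi K(\mathbf z^\pm,\mathbf y)$ whenever $\mathbf y\perp\mathbf e_{\mathbf a}$. Hence $\hat f(\mathbf a)=u_\pm+(1-\chi^2)D_{\mathbf a}$. By (22), $\hat f(\mathbf a)=v_{\mathbf a}(u_\pm)$, where $v_{\mathbf a}$ is the function of Lemma 1 for the observations at $\mathbf a$, with $\Gamma=\lambda/(1-\chi^2)$.

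Let $D_\pm$ be the sum of the $D_{\mathbf a}$ over the atoms of one sign, and let $A_\pm(u)$ be the average of $v_{\mathbf a}(u)-u$ over those atoms. The functions $A_\pm$ are nonincreasing, since each $v_{\mathbf a}$ is 1-Lipschitz. The atoms of $\mathcal Y$ are orthogonal to $\mathbf e_j$, so
$$
(1-\chi^2)D_\pm=NA_\pm(u_\pm),\qquad u_+-u_-=\chi^2(1-e^{-2\varepsilon^2})(D_+-D_-). \tag{23}
$$

**The even part is bounded.** Put $D=D_++D_-$, $\bar u=(u_++u_-)/2$ and
$$
\bar g=\sum_{\mathbf y\in\mathcal Y}D_{\mathbf y}K_{\mathbf y}+\chi D\,(K_{\mathbf z^+}+K_{\mathbf z^-})/2 .
$$
The functions $\bar g$ and $\hat g$ agree on $\mathcal Y$, and they have the same average over $\{\mathbf z^+,\mathbf z^-\}$. The reproducing property and $\sum_{\mathbf y}D_{\mathbf y}+D=0$ give
$$
\|\bar g\|_{\mathcal H_K}^2=\sum_{\mathbf y\in\mathcal Y}D_{\mathbf y}\hat f(\mathbf y)+D\bar u .
$$

Recall that $0<T<2$. By (22), $D_{\mathbf y}<0$ if $\hat f(\mathbf y)>2$, and $D_{\mathbf y}>0$ if $\hat f(\mathbf y)<0$. So $D_{\mathbf y}\hat f(\mathbf y)\le2|D_{\mathbf y}|$.

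By (23), $D_+$ and $D_-$ are ordered in the same way as $u_+$ and $u_-$. If $\bar u>2$, the larger of $u_\pm$ exceeds 2. The corresponding $D_\pm$ is then negative, and hence both are. Likewise, both are positive if $\bar u<0$. So $D\bar u\le2|D|$, and therefore
$$
\|\bar g\|_{\mathcal H_K}^2\le2\Big(\sum_{\mathbf y\in\mathcal Y}|D_{\mathbf y}|+|D|\Big).
$$
The radial kernel is strictly positive definite, $\mathbf z\notin\mathcal Y$, and $(K_{\mathbf z^+}+K_{\mathbf z^-})/2\to K_{\mathbf z}$. For large $n$, the left side is thus at least $c(\sum|D_{\mathbf y}|+|D|)^2$. It follows that the $D_{\mathbf y}$, $D$ and $\|\bar g\|_{\mathcal H_K}$ are bounded.

If $\hat f(\mathbf y)\notin[0,2]$ for some $\mathbf y\in\mathcal Y$, then (22) would give $|D_{\mathbf y}|\ge cn/\lambda\to\infty$. So $\hat f(\mathbf y)\in[0,2]$, and $\hat b=\hat f(\mathbf y)-\bar g(\mathbf y)$ is bounded as well.

**The odd part is large.** The samples at different atoms are independent, and $1/(Nm)=o(\mu^2)$. By Lemma 1 and Chebyshev's inequality, for each fixed $s$,
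$$
A_+(1+s\mu)/\mu\to\alpha-s,\qquad A_-(1+s\mu)/\mu\to2^{-\nu}\alpha-s\quad\text{in probability.}
$$
Let $t=(1-2^{-\nu})\alpha/6$. With probability tending to one,
$$
A_+\{1+(\alpha-2t)\mu\}>t\mu,\qquad A_-\{1+(2^{-\nu}\alpha+2t)\mu\}<-t\mu. \tag{24}
$$

Suppose that (24) holds and $|D_+-D_-|\le tN\mu$. Since $D$ is bounded and $N\mu\to\infty$, we have $|D_\pm|\le tN\mu$ for large $n$. By (23), $|A_\pm(u_\pm)|\le t\mu$ and $|u_+-u_-|\le2t\mu$. On the other hand, (24) and monotonicity give
$$
u_+-u_->\{(1-2^{-\nu})\alpha-4t\}\mu=2t\mu,
$$
which is a contradiction. Hence $|D_+-D_-|>tN\mu$ with probability tending to one.

**Conclusion.** The point $\mathbf x_0$ is orthogonal to all fresh vectors, so
$$
\hat f(\mathbf x_0)=\hat b+\bar g(\mathbf x_0)+\chi(D_+-D_-)\sinh(2^{-j}\varepsilon)\exp\{-(\varepsilon^2+\|\mathbf x_0-\mathbf z\|^2)/2\}.
$$
With probability tending to one, every minimizer therefore satisfies $|\hat f(\mathbf x_0)|\ge c\sqrt N\mu-M$, and this bound tends to infinity.

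Choose $n=n_j>n_{j-1}$ so large that $n^{-2}<\pi$, $\varepsilon\le2^{-j}$, and $|\hat f(\mathbf x_0)|\ge j$ for every minimizer with probability at least $1-2^{-j}$. This fixes block $j$, and the probability bound holds however the later blocks are chosen. The masses of all blocks sum to one. The blocks are finite and converge to $\mathbf x_0$, so the support is compact and has $\mathbf x_0$ as its only limit point. By the Borel–Cantelli lemma, $|\hat f(\mathbf x_0)|\to\infty$ almost surely along $n_j$. Since $T$ is bounded, the excess risk diverges too. ∎

### S4 Proof of Proposition 1

For an integer $a$, let
$$
Z_n(a)=\sup\Big|\sum_{i=1}^n\big[w_i\rho_\tau\{T_i-f(\mathbf x_i)\}-E\rho_\tau\{T-f(\mathbf X)\}\big]\Big|,
$$
where the supremum is over $\tau\in[0,1]$ and $|b|+\|g\|_{\mathcal H_K}\le a$. The sum is affine in $\tau$, so only $\tau=0$ and $\tau=1$ matter. Symmetrization and contraction give $EZ_n(a)\le M(a+\kappa)\sqrt n$. By bounded differences, $Z_n(a)-EZ_n(a)$ is sub-Gaussian with variance factor $M(a+\kappa)^2n$. Since $Z_n(a)$ is a submartingale, Doob's inequality for $\exp\{tZ_n(a)\}$ along $n=2^k$ gives
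$$
\limsup_n Z_n(a)/\sqrt{n\log\log n}\le M(a+\kappa)\quad\text{almost surely.}
$$

Replacing $w_i$ by $\hat w_i$ changes (1) by at most $(a+\kappa)n\epsilon_n$ on the same set. Hence, almost surely, there is a finite $M'$ with the following property. For each $a$ and all large $n$, the objective (1) is within $M'(a+\kappa)\lambda$ of
$$
nE\rho_\tau\{T-f(\mathbf X)\}+\tfrac\lambda2\|g\|^2_{\mathcal H_K}, \tag{25}
$$
uniformly over that set and over $\lambda\in\Lambda_n$.

Eventually $\sum\hat w_i>0$. For $\tau\in(0,\tau_0]$ and any $g$, every optimal intercept then satisfies $|b|\le\kappa+\|g\|_{\mathcal H_K}$. At $\tau=0$ we have $\hat g=0$ and $\hat b\le\kappa$, and a negative $\hat b$ can be replaced by 0 without changing either the objective or the risk.

The objective minimized over $b$ is convex in $g$. If $\|\hat g\|_{\mathcal H_K}>a>B$, some $g$ of norm $a$ on the segment from $g_\tau$ to $\hat g$ therefore does at least as well as $f_\tau$. Since $f_\tau$ minimizes the first term of (25), this gives $a^2\le B^2+8M'(a+\kappa)$, which is false for large $a$. So the solutions are eventually bounded in $\mathcal F$. Comparison with $f_\tau$ through (25) then gives
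$$
\int\mathcal E_{\mathbf x}(\hat f;\tau)\,dP_{\mathbf X}(\mathbf x)=O(\bar\lambda_n/n)\to0,
$$
uniformly in $\tau$ and $\lambda$.

By the Arzelà–Ascoli theorem, any sequence of solutions, at levels $\tau_n$, has a subsequence along which $\tau_n\to\tau$ and $\hat f\to f$ uniformly, with $f$ continuous. On bounded sets, $\mathcal E_{\mathbf x}(f;\tau)$ is Lipschitz in $(f(\mathbf x),\tau)$, uniformly in $\mathbf x$. So $\mathcal E_{\mathbf x}(f;\tau)=0$ for almost every $\mathbf x$, and it suffices to show this for every $\mathbf x$.

If $\tau>0$, uniqueness gives $f=f_\tau$ almost everywhere, and continuity extends the equality to $\mathcal X$. If $\tau=0$, then $f(\mathbf X)\le T$ almost surely. For each $s\in(0,\tau_0]$ we thus have $f\le f_s$ almost everywhere, and hence everywhere. It follows that $P\{T<f(\mathbf x)|\mathbf X=\mathbf x\}=0$, that is, $\mathcal E_{\mathbf x}(f;0)=0$, for every $\mathbf x\in\mathcal X$. ∎
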